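# Approximating Dynamic Time Warping Means over Small Alphabets: A Tight Factor of Two for Binary Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A mean of binary time series under dynamic time warping can be computed in polynomial time if the mean must be binary as well. If it may take rational values, then the problem is NP-hard. We determine the approximability of the latter problem. The best binary mean is a 2-approximation, and achieving any constant factor below 2 is NP-hard. For inputs over any three fixed values, it is NP-hard to achieve even the factor $2^{\log^{1-\varepsilon}N}$, where $N$ is the input size and $\varepsilon>0$ is fixed.

The factor 2 is an instance of a general theorem. Fix finite alphabets for the inputs and for the mean, and a local cost under which at least two input letters have cost zero exactly when they are aligned with themselves. We give the exact approximation threshold for every such cost. Whenever it is finite, a mean using only two letters attains it. Finally, for arbitrary nonnegative rational costs on fixed finite alphabets, we prove a dichotomy between polynomial-time solvability and NP-hardness of exact mean computation.

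## 1 Introduction

Averaging under *dynamic time warping* (dtw) is a basic step in the clustering and classification of time series. Given series $x^{(1)},\dots,x^{(k)}$ with nonnegative weights $w_1,\dots,w_k$, a *mean* is a series $z$ of any length that minimizes the Fréchet function

$$F(z)=\sum_{j=1}^k w_j\,\operatorname{dtw}(z,x^{(j)})^2 .$$

For univariate rational series and equal weights, this is the DTW-Mean problem. A mean always exists [10]. Finding one is NP-hard [3, 5], and applications rely on heuristics such as dtw barycenter averaging [11].

Brill, Fluschnik, Froese, Jain, Niedermeier, and Schultz [2] gave an exact algorithm whose running time is exponential in $k$. With its help they found that common heuristics often miss the optimum by a wide margin. They also identified a tractable case: the problem is solvable in polynomial time if both the inputs and the mean are binary. They asked for more robust algorithms and for extensions of the binary result to larger alphabets.

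Their binary algorithm is very simple. It tries the alternating series $0101\ldots$ and $1010\ldots$ of all relevant lengths. It is natural to expect that a more refined algorithm could profit from further values, such as $1/2$, and so obtain a better guarantee. We show that this is impossible unless P = NP.

**Our Contributions.** For DTW-Mean with inputs restricted to a fixed finite set of values, and with an unrestricted rational mean, we prove the following.

- With two input values, the approximation threshold is exactly 2 (Corollary 1).
- With three or more input values, approximation within $2^{\log^{1-\varepsilon}N}$ is NP-hard for every fixed $\varepsilon>0$ (Corollary 2).

We derive both statements from results on general local costs $c$ over fixed finite alphabets. Call an input letter an *anchor* if it has cost zero against itself and positive cost against every other mean letter. If $c$ has two anchors, then let $\rho(c)\in[1,\infty]$ be the largest factor that can be lost by rounding a single mean element to one of them. We show that $\rho(c)$ is the approximation threshold of the whole problem (Theorems 1 and 2). Three anchors imply the stronger inapproximability above (Theorem 3). Without any assumption on anchors, exact computation takes polynomial time if at most two mean letters are *essential*, as defined in Section 2, and is NP-hard otherwise (Theorems 1 and 4).

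All our NP-hardness results hold for equal weights and use deterministic reductions.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $\mathbb N=\{0,1,\dots\}$, and we treat time series as nonempty words. A word is *condensed* if adjacent letters are distinct. The *condensation* $\tilde z$ of $z$ is obtained by shrinking each run of equal letters to one letter. An *embedding* of $s$ in $z$ is a strictly increasing map $\varphi$ with $z_{\varphi(\ell)}=s_\ell$ for all $\ell$. If one exists, then $z$ is a *supersequence* of $s$.

Fix a finite *input alphabet* $A$, a finite *mean alphabet* $B$, and a cost $c\colon A\times B\to\mathbb Q_{\ge0}$. A *warping path* for $z\in B^+$ and $x\in A^+$ is a sequence of cells from $(1,1)$ to $(|z|,|x|)$ with steps in $\{(1,0),(0,1),(1,1)\}$. A cell $(i,t)$ *aligns* position $i$ of $z$ with position $t$ of $x$. Put

$$D(z,x)=\min_{p}\sum_{(i,t)\in p}c(x_t,z_i),$$

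where $p$ ranges over all warping paths. For $c(a,b)=(a-b)^2$ we have $D=\operatorname{dtw}^2$.

> **Mean($c$)**
>
> **Input:** Words $x^{(1)},\dots,x^{(k)}\in A^+$ and nonnegative rational weights $w_1,\dots,w_k$.
>
> **Task:** Find $z\in B^+$ minimizing $F(z)=\sum_j w_jD(z,x^{(j)})$.

We write $F_*$ for the optimum, $n$ for the maximum length of an input word, and $N$ for the input size. An *$\alpha$-approximation* is a word $z$ with $F(z)\le\alpha F_*$. Our reductions produce polynomially bounded integer weights, which can be replaced by copies of the words.

A *profile* is a vector $\mu\in\mathbb N^A$. We let $\langle\mu\rangle$ be a fixed word containing each letter $a$ exactly $\mu_a$ times. Aligning all of $\langle\mu\rangle$ with one mean letter $b$ costs

$$c(\mu,b)=\sum_{a\in A}\mu_a\,c(a,b).$$

**Definition 1.** A letter $a\in A\cap B$ is an *anchor* if $c(a,b)=0$ holds exactly for $b=a$. If $c$ has two anchors, named $0$ and $1$, then its *rounding ratio* $\rho(c)$ is the least $\rho\ge1$ such that

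$$\min\{c(\mu,0),c(\mu,1)\}\le\rho\cdot\min_{b\in B}c(\mu,b)\qquad\text{for all profiles }\mu .$$

We put $\rho(c)=\infty$ if there is no such number.

A third anchor forces $\rho(c)=\infty$, so the ratio does not depend on the choice of the two anchors. If $c$ vanishes exactly on pairs of equal letters, then every letter of $A\cap B$ is an anchor.

Mean letters with identical cost columns are interchangeable, so we assume that the columns $c(\cdot,b)$ are distinct.

**Definition 2.** A letter $b\in B$ is *essential* if it is the unique minimizer of $c(\mu,\cdot)$ for some profile $\mu$.

Scaling $c$ changes none of these notions. In the next lemma and in the proofs of Theorems 2 to 4, we therefore assume that all costs are integers, and we let $C$ be the largest one.

**Lemma 1.** Let $z\in B^+$ and $x\in A^+$.

(a) We have $D(\tilde z,x)\le D(z,x)$.

(b) Let $f\colon[|x|]\to[|z|]$ be nondecreasing, and suppose that its image misses $d$ positions. Then $D(z,x)\le\sum_t c(x_t,z_{f(t)})+Cd$.

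(c) Fix a warping path and some disjoint substrings of $x$. Call a substring *whole* if it is aligned with only one position of $z$. Then fewer than $|z|$ of the substrings are not whole.

(d) Suppose that $z$ is condensed and $x$ consists of anchors. Then $D(z,x)\ge(|z|-|x|)/2$. Moreover, $D(z,x)$ is at least the number of positions of $z$ whose letter does not occur in $x$.

(e) Let $s$ be a condensed word of anchors, and let $x$ contain the blocks $s_1^H,s_2^H,\dots$ as disjoint substrings in this order. For every warping path of cost less than $H$, there is an embedding $\varphi$ of $s$ in $z$ such that each $\varphi(\ell)$ is aligned with a position of the $\ell$-th block.

*Proof.* (a) As in [2, Proposition 1], replace each position of $z$ in a warping path by the number of its run, and delete repeated cells.

(b) The cells $(f(t),t)$ extend to a warping path by adding one cell for each position outside the image of $f$.

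(c) If a substring is not whole, then the path advances in $z$ between two cells belonging to that substring. There are only $|z|-1$ steps that advance in $z$.

(d) Suppose that $x_t$ is aligned with $m_t$ positions. These are consecutive, and no two adjacent ones both carry the letter $x_t$. They therefore cost at least $(m_t-1)/2$. The first claim follows from $\sum_t m_t\ge|z|$. For the second, every cell containing a position of the stated kind costs at least 1.

(e) Each block has a cell of cost zero. Let $\varphi(\ell)$ be the position in $z$ of such a cell for the $\ell$-th block. Then $z_{\varphi(\ell)}=s_\ell$ and $\varphi$ is nondecreasing. It is strictly increasing because $s$ is condensed. ∎

## 3 Small Alphabets in the Literature

### 3.1 Algorithms and Hardness

For $A=B=\{0,1\}$ with squared differences, Brill et al. [2] obtained the running time $O(kn^3)$. Schaar, Froese, and Niedermeier [13] improved this to $O(kn^{1.87})$. Section 4 adapts elementary arguments from these two papers to general costs. Our main contribution is the lower bounds.

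Bulteau, Froese, and Niedermeier [5] proved that computing a rational mean of binary inputs is NP-hard and W[1]-hard with respect to $k$. Buchin, Driemel, and Struijs [3] gave a different reduction, from a supersequence problem. As noted in [13], it also yields NP-hardness for ternary inputs with a ternary mean. Thus exact hardness was already known in these two cases. Neither paper excludes a polynomial-time approximation scheme.

Buchin, Driemel, van Greevenbroek, Psarros, and Rohde [4] gave approximation algorithms for means of constant length. They left hardness of approximation for the unrestricted mean as an open problem.

We borrow three ideas. Repeating a pattern many times, so that a warping acts as a shift on some of the copies, appears in [5]. Long runs that enforce a supersequence condition appear in [3]. Encoding labels as shifts, with separate windows for the constraints, was used for multireference alignment by Bandeira, Charikar, Singer, and Zhu [1]. Their arbitrarily large gaps come from Unique Games. We obtain the gap we need from linear equations and parallel repetition.

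### 3.2 Results Used in the Reductions

We use the following theorems.

**Linear equations** (Håstad [9]). For every $\eta>0$, given linear equations over $\mathbb F_2$ with three variables each, it is NP-hard to distinguish whether at least a $1-\eta$ fraction or at most a $1/2+\eta$ fraction of them can be satisfied simultaneously.

**Parallel repetition** (Raz [12]). For every $\sigma<1$ and every bound on the answer sets, there is $\theta<1$ with the following property. If a two-prover one-round game with such answer sets has value at most $\sigma$, then its $u$-fold parallel repetition has value at most $\theta^u$.

**Multicolored Clique** (see [7]). Given a $k$-partite graph, deciding whether it has a clique on $k$ vertices is NP-hard and W[1]-hard with respect to $k$. Under the Exponential Time Hypothesis (ETH), it cannot be done in time $f(k)N^{o(k)}$ for any computable $f$.

The last result concerns the following problem.

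> **Min Union**
>
> **Input:** Sets $U_{j,h}\subseteq[V]$ for $j\in[k]$ and $0\le h<R$.
>
> **Task:** Find a smallest *feasible* set $I\subseteq[V]$, that is, one such that for every $j$ there is an $h$ with $U_{j,h}\subseteq I$.

This is Minimum Monotone Satisfying Assignment for AND-OR-AND formulas, which is equivalent to Red-Blue Set Cover [6].

**Min Union** (Dinur and Safra [8]). For every fixed $\varepsilon>0$, approximating Min Union within $2^{\log^{1-\varepsilon}N}$ is NP-hard.

## 4 Polynomial-Time Computation of Two-Letter Means

**Theorem 1.** With $O(kn^2)$ arithmetic operations one can compute

(i) an optimal solution of Mean($c$), if $c$ has at most two essential letters;

(ii) a $\rho(c)$-approximation, if $c$ has two anchors and $\rho(c)<\infty$.

We need two lemmas.

**Lemma 2.** For any $b,b'\in B$, a minimizer of $F$ over $\{b,b'\}^+$ can be found with $O(kn^2)$ arithmetic operations.

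*Proof.* By Lemma 1(a), it suffices to consider condensed words $z$, and these alternate. Suppose that $|z|>2n$. Every warping path for $z$ and an input word then contains three cells $(i,t),(i+1,t),(i+2,t)$. Delete the last two, and decrease the first coordinate of all later cells by 2. Since $z$ has period 2, this gives a path of no greater cost for the prefix of $z$ of length $|z|-2$.

Hence we may assume $|z|\le2n$. As observed in [13], the usual dynamic programming table for $D(z,x)$ contains the values for all prefixes of $z$. It suffices to compute these tables for the two alternating words of length $2n$. ∎

The second lemma is the standard rounding of a mean along fixed warping paths. It also holds for $B=\mathbb Q$ with squared differences.

**Lemma 3.** Let $B'\subseteq B$ be finite. Suppose that for every profile $\mu$ and every $b\in B$ there is $b'\in B'$ with $c(\mu,b')\le\alpha\,c(\mu,b)$. Then every $z\in B^+$ can be turned in polynomial time into a word $z'$ over $B'$ with $F(z')\le\alpha F(z)$.

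*Proof.* Scale the weights to integers and fix optimal warping paths for $z$. Let $\mu^{(i)}$ count, with weights, the input letters aligned with position $i$. Then $F(z)=\sum_i c(\mu^{(i)},z_i)$. Replace each $z_i$ by a best letter of $B'$ for $\mu^{(i)}$, and keep the paths. ∎

*Proof of Theorem 1.* Part (ii) follows from Lemmas 2 and 3 with $B'=\{0,1\}$.

For part (i), it suffices to show that every profile $\mu$ has an essential minimizer, since Lemma 3 then applies with $\alpha=1$. Among the minimizers of $c(\mu,\cdot)$, take the one with the lexicographically least column. For a sufficiently large integer $t$, it is the unique minimizer for the profile $t^{|A|}\mu+(t^{|A|-1},\dots,t,1)$. ∎

## 5 Optimality of the Two-Letter Algorithm

We now show that the factor $\rho(c)$ cannot be improved. The idea is easiest to see for binary inputs and squared differences. A rapid oscillation $(01)^J$ costs $J$ when it is aligned with a mean element $0$ or $1$, but only $J/2$ when it is aligned with $1/2$. Our input words contain many such oscillations at prescribed times. One further word charges the mean for every element $1/2$. Such an element pays off only if many oscillations can be warped onto it.

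We first prove that it is hard to tell whether almost all or almost none of the oscillations can be gathered in this way by *shifting* the input words. We then show that warping is essentially no more powerful than shifting on our instances.

### 5.1 A Covering Problem with Shifts

An instance of *Linear Label Cover* with parameter $u$ consists of

- a bipartite multigraph,
- a surjective linear map $\pi_v\colon\mathbb F_2^{2u}\to\mathbb F_2^u$ for each right vertex $v$, and
- an offset $o_e\in\mathbb F_2^u$ for each edge $e$.

A labeling assigns $\ell_j\in\mathbb F_2^{2u}$ to each left vertex $j$ and $a_v\in\mathbb F_2^u$ to each right vertex $v$. It *satisfies* the edge $e=(j,v)$ if $a_v=\pi_v(\ell_j)+o_e$. The *value* of the instance is the largest fraction of edges that one labeling satisfies.

It will be important that the linear map depends only on the right vertex. We therefore spell out this variant of the standard construction.

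**Lemma 4.** For every $\delta>0$ there is $u$ such that it is NP-hard to distinguish value at least $1-\delta$ from value at most $\delta$, even if all right vertices have the same degree.

*Proof.* Start with Håstad's equations for some $\eta\le1/6$. Create right vertices $(x,1),(x,2),(x,3)$ for each variable $x$. For each equation, with right-hand side $b$, and each of the three cyclic rotations $(x_1,x_2,x_3)$ of its variables, create a left vertex. Its label is $(\ell_1,\ell_2)\in\mathbb F_2^2$, and its three edges require

$$a_{(x_1,1)}=\ell_1,\qquad a_{(x_2,2)}=\ell_2,\qquad a_{(x_3,3)}=\ell_1+\ell_2+b .$$

This is an instance with parameter 1. In the yes-case its value is at least $1-\eta$.

Given any labeling, set $f(x)=a_{(x,1)}+a_{(x,2)}+a_{(x,3)}$. If all nine edges of an equation are satisfied, then adding their conditions shows that $f$ satisfies the equation. In the no-case, $f$ violates at least a third of the equations. The value is then at most $26/27$.

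Take the $u$-fold parallel repetition, whose vertices and edges are $u$-tuples of vertices and edges. It is an instance with parameter $u$. Its value is at least $1-u\eta$ in the yes-case and at most $\theta^u$ in the no-case, for an absolute constant $\theta<1$.

Let $K$ be its number of edges. Replace each right vertex $v$ of degree $d$ by $d$ twins. Give each twin exactly $K$ edges by repeating every edge at $v$ either $\lfloor K/d\rfloor$ or $\lceil K/d\rceil$ times. The new instance has $K^2$ edges, and each old edge has at most $d\lceil K/d\rceil\le2K$ copies. In the yes-case, the new value is thus at least $1-2u\eta$.

In the no-case, fix the left labels. Let $m_v$ be the largest number of old edges at $v$ that one right label satisfies. The twins of $v$ together satisfy at most $2Km_v$ edges, and $\sum_v m_v\le\theta^uK$. The new value is thus at most $2\theta^u$. Choose $u$ with $2\theta^u\le\delta$, and then $\eta$ with $2u\eta\le\delta$. ∎

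An instance of *Shifted Cover* consists of positive integers $R,W,P$ and multisets $Y_1,\dots,Y_k$ of elements of $[W]$, all written in unary. The elements of the $Y_j$ are *requests*, and $\Omega=\sum_j|Y_j|\ge1$ is their total number. Given *shifts* $h\in\{0,\dots,R-1\}^k$ and a set $X\subseteq[W+R-1]$, a request $y\in Y_j$ is *served* if $y+h_j\in X$. Let $\operatorname{sv}(h,X)$ be the number of served requests. One may think of $P$ as the price of an element of $X$.

**Lemma 5.** Let $1/\varepsilon\ge4$ be a fixed integer. It is NP-hard to distinguish the following cases.

- **Yes:** There are $h$ and $X$ with $\operatorname{sv}(h,X)\ge(1-\varepsilon)\Omega$ and $P|X|\le\varepsilon\Omega$.
- **No:** All $h$ and $X$ satisfy $\operatorname{sv}(h,X)\le\varepsilon\Omega+P|X|$.

*Proof.* Apply Lemma 4 with $\delta=\varepsilon^2/2$. Let $[k]$ and $[V]$ be the left and right vertex sets, and let $K$ be the right degree. After repeating every edge $1/\varepsilon$ times, we may assume that $P=\varepsilon K$ is an integer. Put $m=2u$, fix an even integer $Q\ge4m2^u/\varepsilon^2$, and let

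$$R=Q^m,\qquad q=R/2^u,\qquad W=2RV+R .$$

For an integer $y$, let $\beta(y)\in\mathbb F_2^m$ list the parities of the $m$ base-$Q$ digits of $y\bmod R$. Call $y$ *clean* if none of these digits equals $Q-1$. On any $R$ consecutive integers, $\beta$ takes each value equally often, and at most an $m/Q$ fraction of the integers are not clean.

For $g=(g_0,\dots,g_{m-1})\in\{0,1\}^m$, let $\iota(g)=\sum_i g_iQ^i<R$. Adding $\iota(g)$ to a clean integer causes no carry. Hence

$$\beta(y+\iota(g))=\beta(y)+g\qquad\text{for clean }y. \tag{1}$$

For an edge $e=(j,v)$, define

$$Y_e=\{\,y\mid 2Rv\le y<2Rv+R,\ \ \pi_v(\beta(y))=o_e\,\}.$$

Since $\pi_v$ is surjective, $|Y_e|=q$. Let $Y_j$ be the multiset union of the sets $Y_e$ over all edges at $j$. Then $\Omega=VKq$.

*Yes-case.* Take a labeling that satisfies at least a $1-\delta$ fraction of the edges. Set $h_j=\iota(\ell_j)$ and

$$X=\bigcup_{v\in[V]}\{\,y\mid 2Rv\le y<2Rv+R,\ \ \pi_v(\beta(y))=a_v\,\}.$$

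Then $P|X|=\varepsilon KVq=\varepsilon\Omega$. Suppose that $e=(j,v)$ is satisfied and $y\in Y_e$ is clean. Since there is no carry, $y+h_j<2Rv+R$. By (1),

$$\pi_v(\beta(y+h_j))=o_e+\pi_v(\ell_j)=a_v ,$$

so $y$ is served. The number of unserved requests is therefore at most

$$\delta\Omega+VK\cdot\frac{mR}{Q}=\Big(\delta+\frac{m2^u}{Q}\Big)\Omega\le\varepsilon\Omega .$$

*No-case.* Fix arbitrary shifts $h$. They need not have the form $\iota(g)$. For $e=(j,v)$ write $Y'_e=Y_e+h_j$, and let $\lambda(t)$ be the number of edges $e$ with $t\in Y'_e$. Since $\lambda-P\le\lambda^2/P$, every $X$ satisfies

$$\operatorname{sv}(h,X)-P|X|=\sum_{t\in X}(\lambda(t)-P)\le\frac1P\sum_t\lambda(t)^2=\frac1P\sum_{e,e'}|Y'_e\cap Y'_{e'}|. \tag{2}$$

The last sum is over ordered pairs of edges. We have $Y'_e\subseteq[2Rv,2Rv+2R)$, so only pairs with a common right vertex contribute.

Choose a residue $\kappa$ modulo $R$ uniformly at random, and give each left vertex $j$ the label $\ell_j=\beta(\kappa-h_j)$. Say that the edge $e=(j,v)$ *proposes* the label $\pi_v(\ell_j)+o_e$. Two edges at $v$ *agree* if they propose the same label.

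Consider $e=(j,v)$ and $e'=(j',v)$. The elements of $Y'_e$ are distinct modulo $R$. Thus $|Y'_e\cap Y'_{e'}|/R$ is at most the probability that a uniform residue $t$ satisfies

$$\pi_v(\beta(t-h_j))=o_e\quad\text{and}\quad\pi_v(\beta(t-h_{j'}))=o_{e'} .$$

Generate $t$ as $\kappa+\iota(g)$, where $g\in\{0,1\}^m$ is uniform and independent of $\kappa$. Except with probability at most $2m/Q$, both $\kappa-h_j$ and $\kappa-h_{j'}$ are clean. By (1), the two conditions then say that $\pi_v(g)$ equals the proposals of both edges. Over the choice of $g$, this has probability $2^{-u}$ if the edges agree, and probability 0 otherwise. Consequently,

$$|Y'_e\cap Y'_{e'}|\le q\Big(\frac{2m2^u}{Q}+\Pr_\kappa[e\text{ and }e'\text{ agree}]\Big). \tag{3}$$

For fixed $\kappa$, let $n_v(a)$ be the number of edges at $v$ that propose $a$. The number of agreeing ordered pairs is

$$\sum_v\sum_a n_v(a)^2\le K\sum_v\max_a n_v(a)\le\delta VK^2,$$

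because the instance has value at most $\delta$. Summing (3) over the $VK^2$ pairs with a common right vertex gives at most

$$qVK^2(\varepsilon^2/2+\delta)=\varepsilon^2K\Omega .$$

The right-hand side of (2) is therefore at most $\varepsilon\Omega$. ∎

### 5.2 From Embeddings to Shifts

This subsection concerns only words and does not involve costs. Call two fixed letters $0$ and $1$ the *clock letters*. A position carrying any other letter is a *marker*. Given positive integers $R,W,M,L$, put

$$\Delta=W+R,\qquad T=M\Delta,\qquad T'=T-R+1 .$$

A *unit* is the word $(01)^L$. We divide $T$ units into $M$ *rounds* of $\Delta$ units each, numbered from 0. For $Y\subseteq[\Delta-1]$, let

$$\widehat Y=\{r\Delta+y\mid 0\le r<M,\ y\in Y\}$$

be its repetition in every round. If $Y\subseteq[W]$, then $\widehat Y\subseteq[T'-1]$.

Fix a third letter $*$. For $X\subseteq[T-1]$, let $Z_T(X)$ consist of $T$ units, with one letter $*$ inserted after the $t$-th unit for each $t\in X$. This word is condensed and has length at most $3LT$. Define $Z_{T'}(X)$ in the same way with $T'$ units.

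For a word $z$, let $\nu(i)$ be the number of clock letters among $z_1,\dots,z_i$. The *slot* of a marker $i$ is $\lfloor\nu(i)/(2L)\rfloor$. Given an embedding $\varphi$ of a sequence of units in $z$, *gap $t$ of $\varphi$* is the set of positions strictly between $\varphi(2Lt)$ and $\varphi(2Lt+1)$.

**Lemma 6.** Let $z$ contain fewer than $2L(T+1)$ clock letters.

(a) For an embedding of $(01)^{LT}$ in $z$, every marker in gap $t$ has slot $t$.

(b) Let $\varphi_1,\dots,\varphi_k$ be embeddings of $(01)^{LT'}$ in $z$. Then at least $M-kR$ rounds $r$ are *steady* in the following sense. There are shifts $h^{(r)}\in\{0,\dots,R-1\}^k$ such that, for all $j\in[k]$ and $y\in[W]$, every marker in gap $r\Delta+y$ of $\varphi_j$ has slot $r\Delta+y+h^{(r)}_j$.

*Proof.* For one embedding $\varphi$, let $\sigma(\ell)=\nu(\varphi(\ell))-\ell$. This is the number of clock letters skipped so far, so it is nonnegative and nondecreasing. A marker $i$ in gap $t$ satisfies

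$$2Lt+\sigma(2Lt)\le\nu(i)\le2Lt+\sigma(2Lt+1). \tag{4}$$

In (a) we have $\sigma<2L$, and the claim follows.

In (b) we have $\sigma<2LR$. Hence $\lfloor\sigma/(2L)\rfloor$ is nondecreasing with values in $\{0,\dots,R-1\}$. It is therefore constant on all but at most $R-1$ of the disjoint intervals

$$\big[\,2L(r\Delta+1),\ 2L(r\Delta+W)+1\,\big],\qquad 0\le r<M .$$

Discard the exceptional rounds of all $k$ embeddings. In a remaining round $r$, let $h^{(r)}_j$ be the constant value for $\varphi_j$. The claim follows from (4). ∎

### 5.3 The Approximation Threshold

We can now prove the main result.

**Theorem 2.** Let $c$ have at least two anchors. For every constant $\alpha$ with $1\le\alpha<\rho(c)$, computing an $\alpha$-approximation for Mean($c$) is NP-hard, even with equal weights.

*Proof.* Let $0$ and $1$ be anchors. By Definition 1, there are a profile $\mu$ and a letter $*\in B$ such that

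$$g:=\min\{c(\mu,0),c(\mu,1)\}>\alpha g_*,\qquad\text{where } g_*:=c(\mu,*).$$

In particular, $g\ge1$ and $*\notin\{0,1\}$. Fix $\varepsilon$, the reciprocal of a large integer, such that

$$(1-3\varepsilon)g>\alpha\big(g_*+(C+2)\varepsilon g\big). \tag{5}$$

Take an instance of Shifted Cover from Lemma 5. We use the notation of Section 5.2 with

$$M=kR/\varepsilon,\qquad L=M\Omega+1,$$

and we put

$$J=4kCLT/\varepsilon,\qquad S=JM\Omega,\qquad H=gS,\qquad w=gJP .$$

The sample consists of the following words.

- The *clock word* $s=(01)^{LT}$ has weight $w$.
- For each $j\in[k]$ there is a word $x^{(j)}$ of weight 1. Start with $(01)^{LT'}$ and replace each letter by a block of $H$ copies. Then, for each round $r$ and each request $y\in Y_j$, insert $J$ copies of $\langle\mu\rangle$ between the blocks numbered $2L(r\Delta+y)$ and $2L(r\Delta+y)+1$.

Altogether we insert $S$ copies of $\langle\mu\rangle$. All lengths and weights are polynomially bounded. Note that

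$$4kCLT=\varepsilon J\le\varepsilon S . \tag{6}$$

*Yes-case.* Let $h$ and $X$ be as in Lemma 5, and take $z=Z_T(\widehat X)$. By Lemma 1(b),

$$wD(z,s)\le wCM|X|=gJCM\cdot P|X|\le\varepsilon CgS .$$

For $x^{(j)}$, map the $\ell$-th block to the $(\ell+2Lh_j)$-th clock letter of $z$. This costs nothing. Consider the copies of $\langle\mu\rangle$ belonging to a request $y$ in round $r$. If $y$ is served, then map them to the letter $*$ after unit $r\Delta+y+h_j$, at cost $g_*$ each. Otherwise map them to the cheaper of two positions: the $1$ that ends this unit and the $0$ that starts the next. This costs $g$ each.

The resulting maps are nondecreasing. By Lemma 1(b),

$$\sum_jD(z,x^{(j)})\le g_*S+\varepsilon gS+3kCLT .$$

Together with (6) and $g\ge1$, this gives

$$F_*\le\big(g_*+(C+2)\varepsilon g\big)S . \tag{7}$$

*No-case.* We claim that every $z\in B^+$ satisfies

$$F(z)\ge(1-3\varepsilon)gS . \tag{8}$$

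We may assume that $z$ is condensed and $F(z)<gS$. Then $D(z,s)<gS/w\le M\Omega$. By Lemma 1(d),

$$|z|<2LT+2M\Omega<2L(T+1)\le4LT .$$

Fix optimal warping paths. The path for $x^{(j)}$ costs less than $H$, so Lemma 1(e) gives an embedding $\varphi_j$ of $(01)^{LT'}$ in $z$. By Lemma 6(b), at least $(1-\varepsilon)M$ rounds are steady.

For each round $r$, let $X_r$ be the set of all $t\in[\Delta-1]$ such that some marker of $z$ has slot $r\Delta+t$. The word $z$ has at least $\sum_r|X_r|$ markers. By Lemma 1(d),

$$wD(z,s)\ge gJ\sum_rP|X_r| . \tag{9}$$

Let $r$ be a steady round, and let $y\in Y_j$ be a request that is not served by $(h^{(r)},X_r)$. Put $t=r\Delta+y$. Gap $t$ of $\varphi_j$ contains no marker, since such a marker would have slot $r\Delta+y+h^{(r)}_j$ and would serve $y$.

By monotonicity of the warping path, the $J$ copies of $\langle\mu\rangle$ for this request and round are aligned only with positions from $\varphi_j(2Lt)$ to $\varphi_j(2Lt+1)$. All these positions carry clock letters. Each of these copies that is whole therefore costs at least $g$.

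By Lemma 1(c) and (6), at most $k|z|\le\varepsilon S$ inserted copies in the entire sample are not whole. Hence

$$\sum_jD(z,x^{(j)})\ge gJ\sum_{r\text{ steady}}\big(\Omega-\operatorname{sv}(h^{(r)},X_r)\big)-\varepsilon gS .$$

Add (9), and apply the no-case of Lemma 5 to each steady round:

$$
\begin{aligned}
F(z)&\ge gJ\sum_{r\text{ steady}}\big(\Omega-\operatorname{sv}(h^{(r)},X_r)+P|X_r|\big)-\varepsilon gS\\
&\ge gJ\cdot(1-\varepsilon)M\cdot(1-\varepsilon)\Omega-\varepsilon gS\\
&\ge(1-3\varepsilon)gS .
\end{aligned}
$$

This proves (8). By (5), (7), and (8), the cost of an $\alpha$-approximation distinguishes the two cases. ∎

We now return to the original problem, in which the mean may use all rational numbers.

**Corollary 1.** For DTW-Mean with inputs over two fixed distinct values, a 2-approximation can be computed in polynomial time. For every constant $\alpha$ with $1\le\alpha<2$, computing an $\alpha$-approximation is NP-hard.

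*Proof.* After an affine change of values, $A=\{0,1\}$. For every $b\in\mathbb Q$,

$$c(\mu,b)=\mu_0b^2+\mu_1(1-b)^2\ge\tfrac12\min\{\mu_0,\mu_1\}=\tfrac12\min\{c(\mu,0),c(\mu,1)\}.$$

Lemmas 2 and 3 thus give a 2-approximation.

For the lower bound, let $d$ be a positive even integer and $B_d=\{0,1/d,\dots,1\}$. Equality holds above for $\mu=(1,1)$ and $b=1/2$. The cost restricted to $A\times B_d$ therefore has rounding ratio 2.

For a nonzero profile $\mu$, put $\xi=\mu_1/(\mu_0+\mu_1)$. Then

$$c(\mu,b)=(\mu_0+\mu_1)\big(\xi(1-\xi)+(b-\xi)^2\big).$$

A point $b'\in B_d$ nearest to $\xi$ satisfies both $|b'-\xi|\le1/(2d)$ and $|b'-\xi|\le\min\{\xi,1-\xi\}\le2\xi(1-\xi)$. Thus $(b'-\xi)^2\le\xi(1-\xi)/d$, and so $c(\mu,b')\le(1+1/d)\,c(\mu,b)$ for all $b\in\mathbb Q$.

By Lemma 3, an $\alpha$-approximation over $\mathbb Q$ yields an $\alpha(1+1/d)$-approximation over $B_d$. Choose $d$ with $\alpha(1+1/d)<2$, and apply Theorem 2. ∎

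Two remarks complement these results.

- **Explicit thresholds.** If $A=\{0,1\}$ and both letters are anchors, then
$$\frac1{\rho(c)}=\min_{b\in B}\Big(\frac{c(0,b)}{c(0,1)}+\frac{c(1,b)}{c(1,0)}\Big).$$
Indeed, $c(\mu,b)$ is at least $\min\{c(\mu,0),c(\mu,1)\}$ times the expression in parentheses, with equality when $\mu$ is proportional to $(c(1,0),c(0,1))$. For squared differences and $B=\{0,b,1\}$ with $0<b<1$, the threshold is $1/(b^2+(1-b)^2)$. For the cost $|a-b|^p$ with an integer $p\ge1$ and $B=\{0,\frac12,1\}$, it is $2^{p-1}$.

- **Prescribed lengths.** The lower bound of Theorem 2 also holds in the setting commonly used for heuristics, where all inputs and the mean have the same length $n$. All words in the reduction, including the yes-solution, end in the anchor 1. Pad them with 1s to a common length. The yes-paths extend at no cost. Padding an input cannot lower the cost of any mean, by the argument of Lemma 1(a) with the two words exchanged.

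## 6 Hardness with Three Letters

With three anchors, Theorem 2 already excludes every constant factor. We now strengthen this bound and then classify exact computation for all costs. Both results rest on one construction.

### 6.1 Completing a Word to a Common Supersequence

Take an instance of Min Union, and let $\tau$ be its optimum. We may assume $\tau\ge1$. Use Section 5.2 with $*=2$, with

$$W=RV,\qquad M=2kRV,$$

and with a polynomially bounded $L$ to be chosen later. Note that $R$ divides $\Delta$. Define

$$X_0=\{t\in[T-1]\mid R\nmid t\},\qquad Y_j=\{Rv-h\mid 0\le h<R,\ v\in U_{j,h}\}\subseteq[W],$$

and the condensed ternary words

$$s^{(0)}=Z_T(X_0),\qquad s^{(j)}=Z_{T'}(\widehat{Y_j})\quad(j\in[k]).$$

The word $s^{(0)}$ supplies a letter 2 at all times except the multiples of $R$. Shifting $Y_j$ by $h$ hits exactly those multiples that represent elements of $U_{j,h}$.

**Lemma 7.**

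(a) For every feasible set $I$, inserting $M|I|$ letters 2 into $s^{(0)}$ at suitable places gives a common supersequence of $s^{(0)},\dots,s^{(k)}$ of length at most $3LT$.

(b) Let $z$ be a common supersequence of these words with fewer than $2L(T+1)$ clock letters. Suppose that $z$ contains $E$ more letters 2 than $s^{(0)}$. Then a feasible set of size at most $E/(M-kR)$ can be found in polynomial time.

*Proof.* (a) Let $X=X_0\cup\{r\Delta+Rv\mid0\le r<M,\ v\in I\}$, and take $Z_T(X)$. For given $j$, choose $h$ with $U_{j,h}\subseteq I$. An element of $\widehat{Y_j}+h$ lies in $[T-1]$ and has the form $r\Delta+Rv-h'+h$ with $v\in U_{j,h'}$. It is divisible by $R$ only if $h'=h$, and then $v\in I$. Hence $\widehat{Y_j}+h\subseteq X$. We can therefore embed $s^{(j)}$ after skipping the first $h$ units.

(b) Fix embeddings of all words, and apply Lemma 6 to their restrictions to the clock letters. By part (a) of that lemma, each $t\in X_0$ is the slot of some letter 2 of $z$. Let $I_r$ be the set of all $v\in[V]$ such that some letter 2 has slot $r\Delta+Rv$. These slots are distinct and lie outside $X_0$, so $\sum_r|I_r|\le E$.

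Let $r$ be a steady round, let $j\in[k]$, and write $h=h^{(r)}_j$. For each $v\in U_{j,h}$, the word $s^{(j)}$ has a letter 2 after unit $r\Delta+Rv-h$. Its image in $z$ has slot $r\Delta+Rv$. Thus $U_{j,h}\subseteq I_r$, and $I_r$ is feasible. Since at least $M-kR$ rounds are steady, the smallest feasible $I_r$ has the required size. ∎

### 6.2 Inapproximability

**Theorem 3.** Let $c$ have at least three anchors. For every fixed $\varepsilon>0$, approximating Mean($c$) within $2^{\log^{1-\varepsilon}N}$ is NP-hard, even with equal weights.

*Proof.* Name three anchors $0,1,2$. Use Section 6.1 with $L=MV$, and put

$$w=3(k+1)LT,\qquad H=wMV .$$

The sample contains $s^{(0)}$ with weight $w$. For each $j\in\{0,\dots,k\}$, it also contains, with weight 1, the word obtained from $s^{(j)}$ by repeating every letter $H$ times. By Lemmas 7(a) and 1(b),

$$F_*\le wCM\tau+3(k+1)CLT\le2wCM\tau .$$

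Given any $z$, we construct a feasible set of size at most $4F(z)/(wM)$. We may assume that $z$ is condensed. If $F(z)\ge H$, then $[V]$ will do.

Otherwise, Lemma 1(e) shows that $z$ is a common supersequence of $s^{(0)},\dots,s^{(k)}$. Lemma 1(d) gives

$$|z|-|s^{(0)}|\le2F(z)/w<2L .$$

Hence $z$ has fewer than $2L(T+1)$ clock letters, and Lemma 7(b) applies with $E\le2F(z)/w$. As $M-kR\ge M/2$, it gives the desired set.

An $\alpha$-approximation for the mean thus yields an $8C\alpha$-approximation for Min Union. The reduction increases the instance size only polynomially. The claim follows from the theorem of Dinur and Safra, applied with $\varepsilon/2$. ∎

**Corollary 2.** Fix a finite set $A\subset\mathbb Q$ with $|A|\ge3$, and fix $\varepsilon>0$. Approximating DTW-Mean with inputs over $A$ within $2^{\log^{1-\varepsilon}N}$ is NP-hard. This holds both when the mean must be a word over $A$ and when it may be any rational series.

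*Proof.* The first case is Theorem 3. For the second, let $b'\in A$ be nearest to $b\in\mathbb Q$. Then $|a-b'|\le2|a-b|$ for all $a\in A$. By Lemma 3, an $\alpha$-approximation over $\mathbb Q$ yields a $4\alpha$-approximation over $A$. The factor 4 is absorbed by applying the first case with $\varepsilon/2$. ∎

### 6.3 A Dichotomy for Exact Computation

We finally drop all assumptions on anchors. In particular, $c$ need not have any zero entries. The next theorem complements Theorem 1(i).

**Theorem 4.** If $c$ has at least three essential letters, then Mean($c$) is NP-hard, even with equal weights. With polynomially bounded integer weights, it is also W[1]-hard with respect to $k$ and, under ETH, not solvable in time $f(k)n^{o(k)}$ for any computable $f$.

*Proof.* We first reduce Multicolored Clique to deciding whether $\tau\le\tau_0$ in Min Union, using incidence sets as in [5]. Represent each vertex by the set of its incident edges, padded with private elements to a common size $d$. Let the sets $U_{j,h}$ represent the vertices in the $j$-th part, with repetitions if the parts differ in size. For one vertex from each part, the union of their sets has size $kd$ minus the number of edges among them. A clique thus exists exactly if $\tau\le\tau_0:=kd-\binom k2$. We may assume $0\le\tau_0<V$, since the answer is trivial otherwise.

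Name three essential letters $0,1,2$. For each such letter $b$, choose a profile $\mu^b$ for which $b$ is the unique minimizer, and put $g_b=c(\mu^b,b)$. Since the costs are integers, $c(\mu^b,b')\ge g_b+1$ for every $b'\in B\setminus\{b\}$.

Define the *price* of a letter $b\in B$ by $\operatorname{pr}(b)=\sum_{a\in A}c(a,b)$, and let $\operatorname{pr}(z)=\sum_i\operatorname{pr}(z_i)$. A letter of price zero would minimize the cost of every profile, so no other letter could be essential. Hence all prices are at least 1, and $|z|\le\operatorname{pr}(z)$.

Use Section 6.1 with $L=MV\operatorname{pr}(2)$, and put

$$\Pi=\operatorname{pr}(s^{(0)})+M\tau_0\operatorname{pr}(2).$$

We claim that $\tau\le\tau_0$ holds exactly if $s^{(0)},\dots,s^{(k)}$ have a common supersequence of price at most $\Pi$. One direction is Lemma 7(a). Conversely, such a supersequence has at most $M\tau_0\operatorname{pr}(2)<2L$ letters more than $s^{(0)}$, and at most $M\tau_0$ of these are letters 2. By Lemma 7(b),

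$$\tau\le\frac{M\tau_0}{M-kR}<\tau_0+1,$$

where the last step uses $kR(\tau_0+1)\le M/2$. This proves the claim.

Now set

$$G=\max\{C,\,g_0+1,\,g_1+1,\,g_2+1\},\qquad G'=(k+1)G,$$

$$w=2G'(\Pi+1),\qquad H=(w+G')\Pi+1 .$$

The sample contains each one-letter word $a\in A$ with weight $w$. Together these words contribute exactly $w\operatorname{pr}(z)$ to $F(z)$. For $j\in\{0,\dots,k\}$, the sample also contains a word $x^{(j)}$ of weight 1. It is obtained from $s^{(j)}$ by replacing each letter $b$ with the block $\langle\mu^b\rangle^H$.

Let $\Gamma_j$ be the sum of $Hg_b$ over all occurrences of letters $b$ in $s^{(j)}$, and let $\Gamma=\sum_j\Gamma_j$. We show that

$$\tau\le\tau_0\quad\Longleftrightarrow\quad F_*\le\Gamma+(w+G')\Pi .$$

Suppose that $\tau\le\tau_0$. Take a common supersequence $z$ of price at most $\Pi$, and map each block to the image of its letter. Lemma 1(b) gives

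$$F(z)\le w\Pi+\Gamma+G'|z|\le\Gamma+(w+G')\Pi .$$

Suppose instead that $\tau>\tau_0$, and let $z$ be arbitrary. A whole copy of $\langle\mu^b\rangle$ costs at least $g_b$. By Lemma 1(c),

$$D(z,x^{(j)})\ge\Gamma_j-G|z| .$$

If $z$ is a common supersequence, then $\operatorname{pr}(z)\ge\Pi+1$ by the claim. By the choice of $w$,

$$F(z)\ge\Gamma+(w-G')(\Pi+1)>\Gamma+(w+G')\Pi .$$

Otherwise, some $s^{(j)}$ has no embedding in $z$. Fix an optimal warping path for $x^{(j)}$. If every block $\langle\mu^b\rangle^H$ had a whole copy aligned with a letter $b$, then these positions would embed the condensed word $s^{(j)}$. So there is a block in which every whole copy costs at least $g_b+1$. It follows that $D(z,x^{(j)})\ge\Gamma_j+H-G|z|$, and therefore

$$F(z)\ge\Gamma+H+(w-G')\operatorname{pr}(z)>\Gamma+(w+G')\Pi .$$

The reduction takes polynomial time and produces $k+1+|A|$ weighted words. All stated bounds follow from those for Multicolored Clique. ∎

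## 7 Conclusion

For every fixed cost with at least two anchors, we determined the approximation threshold of mean computation under dynamic time warping. It equals the worst loss from rounding one mean element to one of the two anchors. Whenever it is finite, the enumeration of alternating words introduced by Brill et al. attains it. For DTW-Mean on binary data, the best binary mean has an error of at most 100 percent, and no polynomial-time algorithm guarantees a smaller fixed percentage unless P = NP. On three input values, no constant guarantee is possible under the same assumption.

Several questions remain. For costs with fewer than two anchors, we classify exact computation but do not determine the approximation threshold. For three anchors, we do not determine how the best achievable factor grows with $n$. Finally, our hard instances contain very long runs, and in the binary case also long stretches of rapid oscillation. It would be useful to know which guarantees become possible when the input excludes these features.
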